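# Maximal local entropy in very wide ReLU networks: weight decay, memorization and lowest-degree polynomials

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the maximal local entropy of the error-counting loss, to leading exponential order, for fully connected ReLU networks with $L$ hidden layers. The training set is any fixed set of labeled points on a sphere, and the width $K$ tends to infinity. All weights and biases receive Gaussian noise, and $t$ is the cotangent of the angle by which the noise turns each layer. For $K^{-L/(2L+2)}\ll t\ll K^{-(L-1)/(2L)}$, the flattest networks are, up to their biases, the maximum-margin networks associated with weight decay. For larger $t$, which includes every fixed angle, and for $L\ge3$, the maximum is given by a metric-learning semidefinite program. Leading-order maximizers can then be arbitrary away from the training patterns. On Gaussian mixtures with many samples per dimension, minimizing the perturbed training error at a suitable wide angle approaches the Bayes error. At a fixed angle and $L\ge3$, nearly flattest minima can instead contradict the Bayes rule almost everywhere. Finally, if each unit is normalized separately and $L\ge2$, the widest flat minima compute polynomial classifiers of the lowest degree that fits the data.

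## I. Introduction

An over-parametrized neural network can fit its training set in many ways, with very different test errors. A long-standing proposal is that the good solutions lie in flat regions of the landscape [1]. Local entropy makes this quantitative: it is the logarithm of the volume of solutions around a given configuration [2], and several training algorithms are designed to maximize it [3,4]. To assess this principle, one needs to know what a network of maximal local entropy computes.

Baldassi, Malatesta, Negri and Zecchina [5] studied the question for a linear classifier on a mixture of two Gaussians. Their replica computation compares minimizers of a regularized square loss. For balanced clusters it finds that smaller norm, higher local entropy and lower test error go together. They note that the predictions of a deep ReLU network are also independent of the norm. This raises the question of which geometrical property a norm penalty induces, and of whether flatness is a different principle at all. Deep architectures were left open.

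Here we carry out the maximization over all networks of a given depth, for any training set, in the limit of large width. The answer depends on the distance at which flatness is measured, and it changes at an explicit critical distance.

The model is the following. Patterns lie on the sphere $\mathbb S=\{\xi\in\mathbb R^N:|\xi|=\sqrt N\}$. The training set consists of $P$ pairs $(\xi^\mu,\sigma^\mu)$ with $\sigma^\mu=\pm1$. We assume that both labels occur and that no pattern carries both. The layer sizes are $n_0=N$, $n_1=\dots=n_L=K$ and $n_{L+1}=1$. With $\phi(x)=\max(x,0)$, the network computes

$$h^1=\frac{W^1\xi}{\sqrt N}+b^1,\qquad h^\ell=\frac{W^\ell\phi(h^{\ell-1})}{\sqrt K}+b^\ell\quad(2\le\ell\le L+1),\qquad \hat\sigma(\xi)=\operatorname{sign}h^{L+1}.$$

A *center* is a configuration $\mathbf M=(M^\ell,b^\ell)_\ell$. Its *cloud* is the random network obtained by adding an independent standard Gaussian to every weight and every bias. We fix the scale by taking centers in

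$$\mathcal C_t=\big\{\mathbf M:\ \|M^\ell\|_F=t\sqrt{n_\ell n_{\ell-1}}\ \text{ for all }\ell\big\},$$

with no constraint on the biases. Every network with nonzero weight matrices has exactly one layerwise rescaling in $\mathcal C_t$, so the quantities below are invariant under such rescalings. When $t\sqrt K$ is large, the cosine between a layer of the center and the same layer of the cloud is about $t/\sqrt{1+t^2}$. Small $t$ therefore means large distance.

Let $\mathcal L_{\rm err}$ be the number of training errors of the cloud. The normalized local entropy, the local energy and the *flatness* of a center are

$$\mathcal S=\ln\mathbb P(\mathcal L_{\rm err}=0),\qquad \mathcal E=\frac1P\,\mathbb E\,\mathcal L_{\rm err},\qquad I=-\ln\big(1-e^{\mathcal S}\big).$$

This is the Gaussian-window form of local entropy used in [3,4]; Ref. [5] uses a hard overlap constraint. A flat minimum is a sequence of centers with $\mathcal S\to0$. Since $I$ increases with $\mathcal S$, maximizing one is the same as maximizing the other. Also,

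$$\mathcal E\le e^{-I}\le P\,\mathcal E. \tag{1}$$

We write $I^\star=\sup_{\mathcal C_t}I$ and call a sequence of centers *asymptotically flattest* if $I/I^\star\to1$. The test error $\epsilon_g$ of a center always means the average test error of its cloud.

Limits are taken as $K\to\infty$ with $L$ and the training set fixed, and $a\ll b$ means $a/b\to0$. The relevant scales are

$$t_0=K^{-\frac{L}{2L+2}},\qquad t_c=K^{-\frac{L-1}{2L}},\qquad \Gamma=t\sqrt K,\qquad s=t\Gamma^{L-1}=\Big(\frac t{t_c}\Big)^{L},\qquad \lambda=\Gamma s=\Big(\frac t{t_0}\Big)^{L+1}.$$

Our main result is the following table. Here $\kappa_\star$ is the maximal margin and $D_\star$ the maximal separation between the classes, both defined below.

| Range | Depth | $I^\star$ to leading order | Asymptotically flattest networks |
|---|---|---|---|
| $t=O(t_0)$ | $L\ge1$ | bounded | no flat minimum exists |
| $t_0\ll t\ll t_c$ | $L\ge1$ | $\frac12\kappa_\star^2\lambda^2$ | maximum margin, up to biases |
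| $t\gg t_c$ | $L\ge3$ | $\Gamma^2\min\big(\frac12,\frac1{16}D_\star^2\big)$ | can be arbitrary away from the training patterns |

Most earlier theorems on flattest minima measure flatness by the Hessian of a smooth loss, which is sensitive to rescaling [6]. In that setting the flattest interpolators generalize for low-rank recovery [7] and for two-layer networks on multi-index data with low noise [8], and can fail for other two-layer problems [9]. Hessian spectra of committee machines are studied by the replica method in [10]. Small weight noise is known to act as a norm-like penalty in some models [11]. For the error count at finite distance, PAC-Bayes arguments show that a large normalized margin gives stability to weight noise [12], and local energies of deep networks have been measured numerically [13]. We know of no earlier determination of the maximal local entropy of a deep network, or of its maximizers.

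The paper proceeds as follows. Sections II and III treat large and short distances. Section IV normalizes each unit separately. Section V derives the consequences for generalization, and Section VI concludes. All proofs are in the appendices. Throughout, $H(x)$ is the probability that a standard Gaussian exceeds $x$, and $C_L$ denotes constants depending only on $L$.

## II. At large distance the flattest networks are those of minimal norm

Let $\mathcal F$ be the set of functions

$$F(\xi)=V^{L+1}\phi\big(\cdots\phi(V^1\xi+\beta^1)\cdots\big)+\beta^{L+1},\qquad \|V^\ell\|_F\le1,$$

with arbitrary finite widths and arbitrary biases. Define

$$\kappa(F)=\min_\mu\sigma^\mu F(\xi^\mu),\qquad \kappa_\star=\sup_{F\in\mathcal F}\kappa(F).$$

We have $\kappa_\star>0$ because ReLU networks interpolate finite sets, and $\kappa_\star\le\sqrt N$ because every $F$ is 1-Lipschitz.

By homogeneity and the inequality of means, $(L+1)\kappa_\star^{-2/(L+1)}$ is the infimum of $\sum_\ell\|V^\ell\|_F^2$ over networks whose margins are all at least one. Maximizing $\kappa$ is thus the minimum-norm problem associated with vanishing weight decay [14], with biases left unpenalized.

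**Theorem 1.** *Let $L\ge1$.*

*(a) If $t_0\ll t\ll t_c$, then*
$$I^\star=(1+o(1))\,\tfrac12\kappa_\star^2\lambda^2 .$$
*For every $F\in\mathcal F$ with $\kappa(F)>0$, there are centers that compute $\lambda F$ on $\mathbb S$ and have $I\ge(1-o(1))\frac12\kappa(F)^2\lambda^2$.*

*(b) In the same range, consider any asymptotically flattest sequence. There are random $F_K\in\mathcal F$ such that $\kappa(F_K)\to\kappa_\star$ in probability and*
$$\sup_{\xi\in\mathbb S}\big|\mathbb P(\hat\sigma(\xi)=1)-\mathbb E\,H(-\lambda F_K(\xi))\big|\to0 .$$
*The weight matrices of $F_K$ are $M^\ell/\|M^\ell\|_F$, the last one multiplied by a factor tending to one in probability.*

*(c) If $\lambda>0$ is fixed, then*
$$\inf_{\mathcal C_t}\mathcal E\ \to\ \inf_{F\in\mathcal F}\frac1P\sum_\mu H\big(\lambda\sigma^\mu F(\xi^\mu)\big).$$
*If $t=O(t_0)$, then $I^\star$ stays bounded.*

In this range, flatness and minimal norm select the same weights. Part (c) adds that, at the edge of the range, minimizing the local energy is norm-constrained minimization of a smoothed error count.

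The mechanism is as follows. Each hidden layer can amplify a signal by at most $\Gamma$, and the whole network by at most $\lambda$. For a single input, weight noise acts as bias noise whose strength depends on the input, and this dependence changes the output only by $O(s)$. When $s\to0$, every cloud therefore predicts like a mixture of networks in $\lambda\mathcal F$. The noise on the output bias then tests their margin.

## III. At short distance the flattest networks can memorize

When $s\to\infty$ the network has more gain than it needs, and the errors come from the noise in the first and last layers. For a matrix $V$ with $N$ columns, put

$$D(V)=\min_{\sigma^\mu\ne\sigma^{\mu'}}\big|V(\xi^\mu-\xi^{\mu'})\big|,\qquad D_\star=\max_{\|V\|_F\le1}D(V).$$

In the variable $V^\top V$, computing $D_\star^2$ is a semidefinite program of the kind used in metric learning [15]. In particular, square matrices $V$ suffice.

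**Theorem 2.** *Let $L\ge3$ and $t\gg t_c$.*

*(a) We have*
$$I^\star=(1+o(1))\,\Gamma^2\min\big(\tfrac12,\tfrac1{16}D_\star^2\big).$$

*(b) Fix an $N\times N$ matrix $V$ with $\|V\|_F\le1$ and $D(V)>0$. Let $T_+,T_-\subset\mathbb S$ be compact sets with $VT_+\cap VT_-=\emptyset$, and suppose that $|V(\xi-\xi^\mu)|>D(V)/2$ for all $\xi\in T_+\cup T_-$ and all $\mu$. Then there are centers with*
$$I\ge(1-o(1))\,\Gamma^2\min\big(\tfrac12,\tfrac1{16}D(V)^2\big)$$
*whose clouds output $\pm1$ on $T_\pm$ with probability tending to one, uniformly in the input.*

For an optimal $V$, the centers in (b) are asymptotically flattest. Their predictions can be prescribed at will outside a union of balls around the training patterns, in the metric given by $V$. The maximal flatness no longer depends on the depth.

The proof evaluates the cheapest perturbation of the internal layers that causes an error. This quantity is related to the all-layer margin of Wei and Ma [16].

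## IV. Normalizing each unit selects polynomials of lowest degree

Individual ReLU units can also be rescaled. As observed in [5], one cosine similarity does not account for all the invariances of a multilayer network. Following the normalization of [13], let $\mathcal C'_t\subset\mathcal C_t$ consist of the centers in which every row of every $M^\ell$ has norm $t\sqrt{n_{\ell-1}}$. The signal can then no longer be concentrated on a few units.

Define

$$\gamma_k=\frac{1+k(L-1)}{2(1+kL)},\qquad k=0,1,2,\dots$$

These exponents decrease from $\gamma_0=\frac12$ to $\gamma_\infty=\frac{L-1}{2L}$, which is the exponent of $t_c$. For $t=K^{-\gamma}$, the quantity $\Gamma s^k$ diverges if $\gamma<\gamma_k$ and vanishes if $\gamma>\gamma_k$. Let $k_\star\ge1$ be the least degree of a polynomial $p$ with $\sigma^\mu p(\xi^\mu)>0$ for all $\mu$.

**Theorem 3.** *Let $L\ge2$ and $t=K^{-\gamma}$, and take centers in $\mathcal C'_t$.*

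*(a) If $k\ge0$ and $\gamma>\gamma_{k+1}$, every center has a random polynomial $p$ of degree at most $k$ such that*
$$\mathbb P(\hat\sigma(\xi)=1)=\mathbb P(p(\xi)>0)+o(1),$$
*uniformly in $\xi\in\mathbb S$ and in the center.*

*(b) If $k\ge1$ and $\gamma_\infty<\gamma<\gamma_k$, every polynomial $p$ of degree at most $k$ has centers whose clouds output $\operatorname{sign}p(\xi)$ with probability tending to one, wherever $p(\xi)\neq0$.*

*(c) Flat minima exist for $\gamma_\infty<\gamma<\gamma_{k_\star}$ and do not exist for $\gamma>\gamma_{k_\star}$. For $\gamma_{k_\star+1}<\gamma<\gamma_{k_\star}$, the cloud of every flat minimum predicts like a random polynomial of degree at most $k_\star$, which separates the training set with probability tending to one.*

We call the minima in this last window the *widest* ones. Their width is determined by the degree needed to fit the data, and they use no higher degree. The proof is a Taylor expansion of the noise-averaged layers. Related expansions of wide randomized networks appear in [17,18].

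## V. The choice of distance decides generalization

Let the training pairs be i.i.d. from any distribution on $\mathbb S\times\{\pm1\}$, and set

$$\varepsilon(a)=C_L\,\frac{a\sqrt N+\sqrt{\ln(P/\delta)}}{\sqrt P}.$$

**Corollary 4.** *Let $L\ge1$. Each of the following holds with probability at least $1-\delta$ over the sample.*

*(a) Fix $\lambda>0$. Any centers in $\mathcal C_t$ that minimize $\mathcal E$ up to $o(1)$ satisfy*
$$\limsup_K\epsilon_g\le\inf_{F\in\mathcal F}\mathbb E\,H(\lambda\sigma F(\xi))+2\varepsilon(\lambda).$$

*(b) Suppose that some $F\in\mathcal F$ has $\sigma F(\xi)\ge\kappa_0>0$ almost surely, and let $t_0\ll t\ll t_c$. If both labels occur in the sample, every asymptotically flattest sequence satisfies $\limsup_K\epsilon_g\le\varepsilon(4/\kappa_0)$.*

The infimum in (a) tends to the Bayes error as $\lambda\to\infty$. Taking $\lambda=P^{1/4}$, with $K\to\infty$ before $P\to\infty$, gives Bayes consistency for every distribution. The PAC-Bayes bound with the standard Gaussian prior does not give this for $L\ge2$, since its relative entropy term is at least $t^2K^2/2\to\infty$.

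We now return to the mixture of [5]. The label is $+1$ with probability $\rho\in(0,1)$. The pattern is drawn from $\mathcal N(\sigma v/\sqrt N,\Delta\,\mathrm I_N)$, with $v$ standard Gaussian, and is rescaled to $\mathbb S$. Let $P=\alpha N$, and let $\epsilon_\circ$ be the large-$N$ error of the optimal classifier that knows $v$.

**Corollary 5.** *There are constants $C$ and $\alpha_0$, depending on $L,\Delta,\rho$, with the following property. For $\alpha\ge\alpha_0$, with probability tending to one as $N\to\infty$, these statements hold for all large $K$.*

*(a) For $L\ge1$ and $\lambda=\alpha^{1/6}$, centers that minimize $\mathcal E$ up to $o(1)$ have $\epsilon_g\le\epsilon_\circ+C\alpha^{-1/3}$.*

*(b) For $L\ge3$ and $t\gg t_c$, we have $|I^\star/\Gamma^2-\frac18|\le C\alpha^{-1/2}$, both for the true labels and for independent fair random labels. For the true labels there are centers with*
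$$I\ge(1-C\alpha^{-1/2})\,I^\star,\qquad \epsilon_g\ge1-\epsilon_\circ-C\alpha^{-1/2}.$$

By (1), the centers in (b) also nearly minimize $\ln\mathcal E$. The same criterion on the same data thus approaches the optimal error at one distance, and admits nearly the worst possible error at another.

The normalization matters as much as the distance.

**Corollary 6.** *Let $L\ge2$, let $\xi$ be uniform on $\{\pm1\}^N$ and $\sigma=\prod_i\xi_i$, and suppose that both labels occur in the sample.*

*(a) The widest flat minima in $\mathcal C'_t$ have $\liminf_K\epsilon_g\ge\frac12-C\log_2(P)/\sqrt N$, with $C$ absolute.*

*(b) With probability at least $1-\delta$, asymptotically flattest centers in $\mathcal C_t$ with $t_0\ll t\ll t_c$ have $\limsup_K\epsilon_g\le\varepsilon(8N^{3/2})$.*

The first normalization needs $e^{\Omega(\sqrt N)}$ samples to learn parity, while $O(N^4)$ samples suffice for the second.

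## VI. Conclusions

The link between small norm and high local entropy found in [5] for a linear classifier holds for very wide ReLU networks of any fixed depth, on arbitrary data. It holds when the angle is measured per layer and $t_0\ll t\ll t_c$. At shorter distances, with three or more hidden layers, the leading order of the local entropy is compatible with memorization. With unitwise normalization, the widest minima follow a third principle, that of lowest degree.

The results have definite limits. The width diverges before the dimension and the sample size. The noise on the biases is essential to the proofs, and we claim nothing for networks without it. Test errors refer to perturbed networks rather than to the center. We have not treated $t\asymp t_c$, or $t\gg t_c$ with $L\le2$. Theorem 2 describes maximizers to leading exponential order, and whether lower-order terms favor those that generalize remains open.

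## Appendix A: Weight noise acts as bias noise

Put $A^\ell=M^\ell/\sqrt{n_{\ell-1}}$, so that

$$\|A^\ell\|_F\le\Gamma\quad(\ell\le L),\qquad \|A^{L+1}\|_F\le t. \tag{A1}$$

Given the previous layers, the noise entering a layer is an isotropic Gaussian vector. This is the local reparametrization of [19]. For fixed $\xi\in\mathbb S$, the preactivations of the cloud therefore have the law of the chain

$$z^1=A^1\xi+b^1+\nu_1g^1,\qquad z^\ell=A^\ell\phi(z^{\ell-1})+b^\ell+\nu_\ell g^\ell, \tag{A2}$$

where the $g^\ell$ are independent standard Gaussian vectors, $\nu_1=\sqrt2$, and $\nu_\ell=(1+|\phi(z^{\ell-1})|^2/K)^{1/2}$.

We run this chain with the same $g^\ell$ for all inputs, including $\xi=0$. This does not reproduce the joint law of the cloud at several inputs. We only use one-input marginals, together with (1).

**Lemma 1.** *Let $\Gamma\ge1$ and let a center satisfy (A1). There are a random $F\in\mathcal F$, random variables $X_\xi$, and a random $R\ge0$ with $\mathbb ER\le C_L\sqrt N\,s$, such that for all $\xi\in\mathbb S$ and $\sigma=\pm1$,*

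$$\mathbb P(\hat\sigma(\xi)\ne\sigma)=\mathbb E\,H(\sigma X_\xi),$$
$$|H(\sigma X_\xi)-H(\sigma\lambda F(\xi))|\le R,\qquad |X_\xi-\lambda F(\xi)|\le R\,(1+\lambda|F(\xi)|). \tag{A3}$$

*Proof.* Let $\bar\nu_\ell=\nu_\ell(0)$, and let $\bar z^\ell(\xi)$ be the chain (A2) with $\bar\nu_\ell$ in place of $\nu_\ell(\xi)$. Write

$$z^{L+1}=m+\nu g^{L+1},\qquad \bar z^{L+1}=\bar m+\bar\nu g^{L+1},$$

and set $X_\xi=m/\nu$ and $F=\bar m/(\lambda\bar\nu)$. The first identity follows by integrating over $g^{L+1}$.

The function $\bar m$ is a network with weights $A^\ell$ and random biases that do not depend on $\xi$. By homogeneity, $F$ has weights $A^\ell/\Gamma$ for $\ell\le L$ and $A^{L+1}/(t\bar\nu)$ in the last layer. Since $\bar\nu\ge1$, we have $F\in\mathcal F$.

For $\ell\le L$ let $u_\ell=|z^\ell(\xi)-z^\ell(0)|$, $e_\ell=|z^\ell(\xi)-\bar z^\ell(\xi)|$ and $\chi_\ell=|g^\ell|/\sqrt K$. Then $u_1\le\Gamma\sqrt N$ and $e_1=0$. Since $|\nu_\ell(\xi)-\bar\nu_\ell|\le u_{\ell-1}/\sqrt K$,

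$$u_\ell\le(\Gamma+\chi_\ell)\,u_{\ell-1},\qquad e_\ell\le\Gamma e_{\ell-1}+\chi_\ell\,u_{\ell-1}.$$

With $\Pi=\prod_{\ell=2}^L(\Gamma+\chi_\ell)$, induction gives $u_L\le\Gamma\sqrt N\,\Pi$ and $e_L\le\Gamma\sqrt N(\Pi-\Gamma^{L-1})$. Hence

$$|m-\bar m|+|\nu-\bar\nu|\le te_L+\frac{u_L}{\sqrt K}\le t\sqrt N\,\big[\Gamma(\Pi-\Gamma^{L-1})+\Pi\big]=:R.$$

The $\chi_\ell$ are independent with mean at most one. So $\mathbb E\Pi\le(\Gamma+1)^{L-1}$ and $\mathbb ER\le L2^{L-1}\sqrt N s$.

Both partial derivatives of $(m,\nu)\mapsto H(\sigma m/\nu)$ are bounded by one for $\nu\ge1$, which gives the first bound in (A3). The second follows from

$$X_\xi-\lambda F=\frac{m-\bar m}{\nu}+\lambda F\,\frac{\bar\nu-\nu}{\nu}.\qquad∎$$

## Appendix B: Embedding a small network

**Lemma 2.** *Let $\Gamma\ge1$, and let $F\in\mathcal F$ have weights $V^\ell$, biases $\beta^\ell$ and fewer than $K$ units in each hidden layer. Some center in $\mathcal C_t$ computes $\lambda F$ on $\mathbb S$ and has the following property. For each $\xi\in\mathbb S$, outside an event of probability at most $e^{-\Gamma^3}$, the output of (A2) is*

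$$z^{L+1}=\lambda\big(V^{L+1}\phi(y^L)+\beta^{L+1}\big)+\sqrt{1+s^2|\phi(y^L)|^2}\;g^{L+1}. \tag{B1}$$

*Here the $g^\ell$ are restricted to the units of $F$, and*

$$y^1=V^1\xi+\beta^1+\frac{\sqrt2\,g^1}{\Gamma},\qquad y^\ell=V^\ell\phi(y^{\ell-1})+\beta^\ell+\delta^\ell,\qquad |\delta^\ell|\le|g^\ell|\Big(\frac1{\Gamma^2}+\frac{|y^{\ell-1}|}{\Gamma\sqrt K}\Big).$$

*Proof.* On the units of $F$, take $A^\ell=\Gamma V^\ell$ and $b^\ell=\Gamma^\ell\beta^\ell$ for $\ell\le L$. Take $A^{L+1}=tV^{L+1}$ and $b^{L+1}=\lambda\beta^{L+1}$.

Call the other hidden units *idle*, and give them bias $-B$. To make the norm constraints equalities, put the missing norm on weights entering an idle unit or, in the output layer, leaving one.

Up to the first layer in which an idle unit is active, the activations do not depend on $B$, and their second moments are bounded uniformly in $\xi$. We can therefore choose $B$, depending on $K$, so large that no idle unit is active at the center, and that one is active in (A2) with probability at most $e^{-\Gamma^3}$.

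Outside this event, put $y^\ell=z^\ell/\Gamma^\ell$ on the units of $F$. The formulas follow from $\nu_\ell\le1+\Gamma^{\ell-1}|y^{\ell-1}|/\sqrt K$ and $\Gamma^L/\sqrt K=s$. ∎

We use the following consequence. Suppose that the hidden layers of $F$ are fixed, $\Gamma\to\infty$, and $|g^\ell|=O(\Gamma)$ for $\ell\le L$. By induction, all $y^\ell$ are then bounded and all $\delta^\ell\to0$, uniformly in $\xi$.

## Appendix C: Proof of Theorem 1

In (a), in (b), and for fixed $\lambda$, we have $s\to0$ and $\Gamma=\lambda/s\to\infty$.

**Construction.** Embed a fixed $F\in\mathcal F$ by Lemma 2, and put $q=\sqrt{\lambda\Gamma}$. Then $q\to\infty$, $q/\Gamma=\sqrt s\to0$ and $q^2/\lambda^2=1/s\to\infty$.

The event that $|g^\ell|\le q$ for all $\ell\le L$ fails with probability at most $e^{-q^2/3}$ for large $K$. On this event, (B1) equals $\lambda(F(\xi)+o(1))+(1+o(1))g^{L+1}$. Therefore

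$$\mathbb P(\hat\sigma(\xi)\ne\sigma)\le H\big(\lambda(\sigma F(\xi)-o(1))\big)+e^{-q^2/3}+e^{-\Gamma^3}. \tag{C1}$$

Recall that $-\ln H(x)\sim x^2/2$ as $x\to\infty$. With (1), this gives the second claim in (a). Letting $\kappa(F)\uparrow\kappa_\star$ gives the lower bound on $I^\star$.

**Upper bound.** Take any center, and let $F$ and $R$ be as in Lemma 1. By Markov's inequality, $\mathbb P(R>\sqrt s)\to0$ uniformly over centers.

Fix $a>0$. On the event $\{\kappa(F)\le a,\ R\le\sqrt s\}$, the pattern attaining $\kappa(F)$ satisfies $\sigma^\mu X_{\xi^\mu}\le\lambda a(1+\sqrt s)+\sqrt s$, by (A3). Summing over patterns and using (1),

$$Pe^{-I}\ge P\mathcal E\ge\big[\mathbb P(\kappa(F)\le a)-o(1)\big]\,H\big(\lambda a(1+\sqrt s)+\sqrt s\big). \tag{C2}$$

The choice $a=\kappa_\star$ completes the proof of (a).

**Part (b).** Suppose that for some $0<a<\kappa_\star$, the probability $\mathbb P(\kappa(F)\le a)$ stays bounded away from zero along a subsequence. Then (C2) gives $I\le(1+o(1))\lambda^2a^2/2$ there, so the sequence is not asymptotically flattest. Hence $\kappa(F)\to\kappa_\star$ in probability.

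The statement on predictions is the first bound in (A3). The weights of $F$ were identified in the proof of Lemma 1. Finally, $\bar\nu F\in\mathcal F$ gives $\bar\nu\kappa(F)\le\kappa_\star$, so $\bar\nu\to1$ in probability.

**Part (c).** For fixed $\lambda$, the first bound in (A3) gives the lower bound on $\inf\mathcal E$, and (C1) gives the upper bound. This step uses no assumption on the labels.

If $t\le Ct_0$, the center satisfies (A1) with $t$ replaced by $Ct_0$. Then (C2) with $a=\kappa_\star$ and $\lambda=C^{L+1}$ bounds $I$. ∎

## Appendix D: Proof of Theorem 2

Since $s=\Gamma^L/\sqrt K\to\infty$, we also have $\Gamma\to\infty$.

**Upper bound.** For any center, $\|A^1/\Gamma\|_F=1$. So two patterns with opposite labels satisfy $|A^1(\xi^\mu-\xi^{\mu'})|\le\Gamma D_\star$. Their first-layer preactivations are Gaussian with covariance $2\,\mathrm I_K$, and the rest of the network is a randomized test between these two laws. By the Neyman–Pearson lemma, one of the two patterns is misclassified with probability at least $H(\Gamma D_\star/\sqrt8)$.

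For the output layer, $|A^{L+1}\phi(z^L)|\le t|\phi(z^L)|\le\Gamma\nu_{L+1}$. If $b^{L+1}\le0$, every positive pattern is therefore misclassified with probability at least $H(\Gamma)$. If $b^{L+1}\ge0$, the same holds for every negative pattern. Thus

$$I^\star\le-\ln H\big(\Gamma\min(1,D_\star/\sqrt8)\big),$$

which is the upper bound in (a).

**Construction.** Fix $0<r<D(V)/2$. Let $Q_\pm\subset\mathbb R^N$ be the union of $VT_\pm$ and the closed balls of radius $r$ around the points $V\xi^\mu$ with $\sigma^\mu=\pm1$. These two compact sets are disjoint.

ReLU networks with one hidden layer approximate continuous functions uniformly on compact sets [20]. So one of them, $f$, satisfies $\pm f\ge1$ on $Q_\pm$. For some $0<\eta<r$, we have $\pm f\ge\frac12$ on the $\eta$-neighborhood of $Q_\pm$.

Apply Lemma 2 to the following network.

- Layer 1 has weights $V$ and all biases equal to $\sqrt N+r$.
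- Layers 2 and 3 remove this shift and compute $cf$ as the preactivation of a single unit. The constant $c>0$ is small enough for both Frobenius norms to be at most one.
- Each of the layers $4,\dots,L$ has one unit, with weight $1$ and bias $-c/(4L)$.
- The output has weight $1$ and bias $-1/s$.

Consider the event that $|g^1|\le r\Gamma/\sqrt2$ and $|g^\ell|\le2\Gamma$ for $2\le\ell\le L$. The dimensions of these vectors are fixed, so the event fails with probability at most

$$e^{-(1-o(1))r^2\Gamma^2/4}+e^{-(2-o(1))\Gamma^2}.$$

On this event the first layer acts linearly, and $y^3=cf(V\xi+\sqrt2g^1/\Gamma)+o(1)$. For a training pattern, the argument of $f$ lies in the set $Q_\pm$ of its label. With $w=s\,\phi(y^L)$, formula (B1) reads

$$z^{L+1}=\Gamma(w-1)+\sqrt{1+w^2}\,g^{L+1}.$$

For a negative pattern, $y^3,\dots,y^L$ are all negative. Then $w=0$, and the conditional error probability is $H(\Gamma)$. For a positive pattern, $y^L\ge c/5$ for large $K$. Then $w\to\infty$, and the conditional error probability is at most $H((1-o(1))\Gamma)$. By (1),

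$$I\ge(1-o(1))\,\Gamma^2\min\big(\tfrac12,\tfrac14r^2\big).$$

For $\xi\in T_\pm$, the same argument with $|g^1|\le\eta\Gamma/\sqrt2$ gives the output $\pm1$ with probability tending to one, uniformly in $\xi$.

Letting $r\uparrow D(V)/2$ slowly enough with $K$ proves (b). An optimal $V$ and empty sets $T_\pm$ give the lower bound in (a). ∎

## Appendix E: Proof of Theorem 3

Constants here may depend on $N$, $L$ and $k$. Put $\eta_\ell=t\Gamma^{\ell-1}$, so that $\eta_L=s$, and let $\psi(m,\nu)=\mathbb E\,\phi(m+\nu g)$. Since $\partial_m\psi=H(-m/\nu)$, all derivatives of $\psi$ in $m$ of order at least one are bounded for $\nu\ge1$.

**Part (a).** We only use that each row of each $A^\ell$ has Euclidean norm at most $t$. We may therefore assume $\gamma\le\frac12$, so that $\Gamma\ge1$. For $\ell\ge2$, each row has $\ell_1$ norm at most $\Gamma$.

In the notation of Lemma 1, write $\bar z^\ell(\xi)=m^\ell(\xi)+\bar\nu_\ell g^\ell$ and $d^\ell(\xi)=m^\ell(\xi)-m^\ell(0)$. Both $m^\ell$ and $\bar\nu_\ell$ depend only on $g^1,\dots,g^{\ell-1}$. By induction, $|d^\ell_j|\le\sqrt N\eta_\ell$ for $\ell\le L$.

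Define the random 1-Lipschitz functions

$$\Psi^\ell_j(y)=\psi(m^\ell_j(0)+y,\bar\nu_\ell)-\psi(m^\ell_j(0),\bar\nu_\ell),$$

and the smooth recursion $\tilde d^1=A^1\xi$, $\tilde d^{\ell+1}=A^{\ell+1}\Psi^\ell(\tilde d^\ell)$, with $\Psi^\ell$ acting coordinatewise.

Given $g^1,\dots,g^{\ell-1}$, the differences $\phi(\bar z_j^\ell(\xi))-\phi(\bar z_j^\ell(0))$ are independent. They have means $\Psi_j^\ell(d^\ell_j)$ and are bounded by $\sqrt N\eta_\ell$. Hence

$$\max_i\mathbb E|d_i^{\ell+1}-\tilde d_i^{\ell+1}|\le\Gamma\max_j\mathbb E|d_j^\ell-\tilde d_j^\ell|+t\sqrt N\eta_\ell .$$

Iterating gives $\mathbb E|d^{L+1}-\tilde d^{L+1}|\le L\sqrt N\,ts$.

Now differentiate $\tilde d^\ell(\tau\xi)$ in $\tau\in[0,1]$. We claim that for $\ell\le L$ and $1\le j\le k+1$, the $j$-th derivative of each coordinate is at most $C\eta_\ell^j$ in absolute value. This is clear for $\ell=1$. If it holds at layer $\ell$, the chain rule bounds the derivative at the next layer by $C\Gamma\eta_\ell^j$, which is at most $C\eta_{\ell+1}^j$ for $\ell<L$.

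At the output the bound is $C\Gamma s^j$. So the Taylor polynomial $q$ of $\tilde d^{L+1}$ at the origin, of degree $k$, approximates it on $\mathbb S$ within $C\Gamma s^{k+1}$.

Set $p=\bar m(0)+q+\bar\nu g^{L+1}$. Lemma 1 and $\bar\nu\ge1$ give

$$\big|\mathbb P(\hat\sigma(\xi)=1)-\mathbb P(p(\xi)>0)\big|\le C\,(s+\Gamma s^{k+1})\to0 .$$

At any given point, $p$ is almost surely nonzero.

**Part (b).** Here $s\to0$, $\Gamma\to\infty$ and $\Gamma s^k\to\infty$. The $k$-th powers of affine forms span the polynomials of degree at most $k$, so we can write

$$p(\xi)=\sum_{r=1}^Jc_r(v_r\cdot\xi+\beta_r)^k.$$

Every hidden layer below contains idle units, which are inactive with probability tending to one, as in Lemma 2. In layers $\ell\ge2$, missing row norm is put on a weight leaving an idle unit. Fix $\xi\in\mathbb S$, and write $O_{\mathbb P}$ for bounds in probability.

*Linear transport.* Each layer $\ell\le L-1$ has $N$ groups of $\omega K$ active units, where $\omega K=\lfloor K/(N+1)\rfloor$. Let $a_i^\ell$ be the average activation in group $i$. Define

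$$\nu_1^\circ=\sqrt2,\qquad(\nu^\circ_{\ell+1})^2=1+\tfrac12N\omega(\nu_\ell^\circ)^2,\qquad x_i^1=t\xi_i,\qquad x_i^{\ell+1}=\omega\Gamma\big(a_i^\ell-\psi(0,\nu_\ell^\circ)\big).$$

In layer 1, group $i$ has rows $t\sqrt N e_i$ and zero bias. In layers $2,\dots,L-1$, each unit of group $i$ has weight $t$ from every unit of the previous group $i$, and bias $-\omega\Gamma\psi(0,\nu^\circ_{\ell-1})$. In both cases its conditional mean preactivation is $x_i^\ell$. We claim that for $\ell\le L$,

$$x_i^\ell=(\omega/2)^{\ell-1}\eta_\ell\,\xi_i+O_{\mathbb P}(\eta_\ell/\Gamma),\qquad \nu_\ell=\nu_\ell^\circ+O_{\mathbb P}(\eta_\ell/\Gamma). \tag{E1}$$

This is exact for $\ell=1$. For $\ell\le L-1$, both $K^{-1/2}$ and $\eta_\ell^2$ are at most $\eta_\ell/\Gamma$. Chebyshev's inequality and Taylor's formula then give

$$a_i^\ell=\psi(0,\nu_\ell^\circ)+\tfrac12x_i^\ell+O_{\mathbb P}(\eta_\ell/\Gamma),\qquad \nu_{\ell+1}=\nu^\circ_{\ell+1}+O_{\mathbb P}(\eta_\ell).$$

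Since $\eta_\ell=\eta_{\ell+1}/\Gamma$, this proves (E1) at layer $\ell+1$.

*Finite differences.* Choose $y_0$ with $\partial_m^k\psi(y_0,1)\ne0$, and a small constant $\theta>0$. Layer $L$ has groups indexed by $(r,j)$, with $1\le r\le J$ and $0\le j\le k$. They all have the same size, of order $K$.

A unit of group $(r,j)$ has weight $\theta tj\,v_{r,i}$ from each unit of group $i$. Put $\theta'=\theta(\omega/2)^{L-1}$. By (E1), we can choose its bias so that its conditional mean preactivation is

$$y_0\nu_L^\circ+j\theta's\,(v_r\cdot\xi+\beta_r)+O_{\mathbb P}(s/\Gamma).$$

The output has zero bias and weight $\pm\theta t\,c_r(-1)^{k-j}\binom kj$ from group $(r,j)$, where $\pm$ is the sign of $\partial_m^k\psi(y_0,1)$. For small $\theta$, all row norms are admissible.

The sum over $j$ is a $k$-th finite difference of $\psi$. Since $K^{-1/2}\le s/\Gamma$, the output is

$$c\,\Gamma s^k\big(p(\xi)+O(s)\big)+O_{\mathbb P}(s)+\nu_{L+1}g^{L+1},$$

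with $c$ bounded below by a positive constant and $\nu_{L+1}=O_{\mathbb P}(1)$. This proves (b).

**Part (c).** Existence follows from (b) and (1). If $\gamma>\gamma_{k_\star}$, apply (a) with $k=k_\star-1$. The random polynomial misclassifies at least one pattern almost surely, so $1-e^{\mathcal S}\ge\mathcal E\ge1/P-o(1)$. The last claim follows from (a) with $k=k_\star$, since $\mathcal S\to0$ implies $\mathcal E\to0$. ∎

## Appendix F: Test errors

**Lemma 3.** *Let $\chi$ be either $H$ or the ramp $y\mapsto\min(1,\phi(2-y))$, and let $a>0$. With probability at least $1-\delta$, for all $F\in\mathcal F$,*

$$\Big|\mathbb E\,\chi(a\sigma F(\xi))-\frac1P\sum_\mu\chi(a\sigma^\mu F(\xi^\mu))\Big|\le\varepsilon(a).$$

*Proof.* We adapt the layer-peeling argument of [21] to free biases. Let $U^\ell(\xi)$ be the activation vector of layer $\ell$ minus its value at $\xi=0$, with $U^0(\xi)=\xi$. Then $|U^\ell|\le\sqrt N$. For independent uniform signs $\epsilon_\mu$, put

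$$r_\ell=\mathbb E\sup_F\Big|\sum_\mu\epsilon_\mu U^\ell(\xi^\mu)\Big|,$$

so that $r_0\le\sqrt{NP}$.

A coordinate of $U^\ell$ equals the norm of its row times $\phi(w\cdot U^{\ell-1}+c)-\phi(c)$, with $|w|=1$. Clipping $c$ to $[-\sqrt N,\sqrt N]$ does not change this expression. The squared row norms sum to at most one, so

$$r_\ell\le\mathbb E\sup_{F,w,c}\Big|\sum_\mu\epsilon_\mu\big[\phi(w\cdot U^{\ell-1}(\xi^\mu)+c)-\phi(c)\big]\Big|\le2\big(r_{\ell-1}+\sqrt{NP}\big)+\sqrt{NP}.$$

The last step is the contraction inequality [22]: composing with a 1-Lipschitz function vanishing at zero at most doubles such an average. Hence $r_L\le2^{L+2}\sqrt{NP}$, and this also bounds the corresponding average for $F-F(0)$.

Clipping $aF(0)$ at $\pm(a\sqrt N+2+\sqrt{2\ln P})$ changes $\chi$ by at most $1/P$. Symmetrization, one more contraction and the bounded differences inequality finish the proof. ∎

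**Proof of Corollary 4.** By Lemma 1, $\mathcal E$ and $\epsilon_g$ are, up to $o(1)$, the empirical and population means of $H(\lambda\sigma F)$, averaged over a random $F\in\mathcal F$. Theorem 1(c) and two uses of the bound in Lemma 3 give (a).

In (b) we have $\kappa_\star\ge\kappa_0$. By Theorem 1(b), with probability tending to one, $F_K$ has zero empirical ramp loss at $a=4/\kappa_0$. For the ramp, $H(\lambda y)\le\chi(4y/\kappa_0)+H(\lambda\kappa_0/4)$, so Lemma 3 gives (b).

For the remark on consistency, approximate the Bayes rule in probability by a continuous function, and this uniformly by a ReLU network with one hidden layer. Further layers pass a bounded scalar unchanged through one unit with a large bias. A positive multiple of the result lies in $\mathcal F$, and we let $\lambda\to\infty$. ∎

**Proof of Corollary 5.** Let $u=v/|v|$. As $N\to\infty$, $u\cdot\xi$ converges in law to $\sigma/\sqrt\Delta+g$, with $g$ standard Gaussian. Let $e(c)$ be the limiting error of $\operatorname{sign}(u\cdot\xi+c)$. It has a bounded second derivative and attains its minimum $\epsilon_\circ$ at some $c_\circ$.

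For (a), the function $F=u\cdot\xi+c_\circ$ agrees on $\mathbb S$ with a member of $\mathcal F$, and

$$\mathbb E\,H(\lambda\sigma F)\to\mathbb E\,e(c_\circ+g/\lambda)\le\epsilon_\circ+C\lambda^{-2}.$$

Corollary 4(a) with $\delta=1/N$ and $\lambda=\alpha^{1/6}$ gives the claim.

For (b), take $V=\mathrm I_N/\sqrt N$. Gaussian tail bounds and a union bound give $\xi^\mu\cdot\xi^{\mu'}=o(N)$ for all $\mu\neq\mu'$, with probability tending to one. Thus $D(V)^2=2+o(1)$.

To bound $D_\star$ from above, note that with probability tending to one each class contains at least $n=\lceil cP\rceil$ patterns with $|u\cdot\xi|\le\frac12$, for a constant $c>0$. Condition on $v$, the labels and all the values $u\cdot\xi^\mu$. The components orthogonal to $u$ are then independent and uniform on spheres of radius at most $\sqrt N$.

Form $n$ disjoint pairs of these patterns with opposite labels, and let $\zeta_i$ be their differences. The $\zeta_i$ are independent, uniformly sub-Gaussian, and satisfy $\|\mathbb E\zeta_i\zeta_i^\top\|_{\rm op}\le2N/(N-1)$. For any $V'$ with $\|V'\|_F\le1$,

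$$D(V')^2\le\frac1n\sum_i|V'\zeta_i|^2\le\Big\|\frac1n\sum_i\zeta_i\zeta_i^\top\Big\|_{\rm op}\le\frac{2N}{N-1}+C\sqrt{\frac Nn}.$$

The last inequality is the standard covariance estimate, by a net argument and Bernstein's inequality [23]. It holds with probability at least $1-2e^{-N}$ when $n\ge N$.

Hence $|D_\star^2-2|\le C\alpha^{-1/2}$. The same argument applies to fair random labels, and Theorem 2(a) gives the value of $I^\star$.

Finally, apply Theorem 2(b) with $V=\mathrm I_N/\sqrt N$ and

$$T_\pm=\Big\{\xi\in\mathbb S:\ \mp(u\cdot\xi+c_\circ)\ge\tfrac1N,\ \ \min_\mu|V(\xi-\xi^\mu)|\ge1\Big\}.$$

A fresh pattern is also nearly orthogonal to all training patterns. So, with probability tending to one over the sample, $T_+\cup T_-$ has test probability $1-o(1)$. On this set the cloud predicts the opposite of $\operatorname{sign}(u\cdot\xi+c_\circ)$, and its error is $1-\epsilon_\circ-o(1)$. ∎

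**Proof of Corollary 6.** Any set of at most $P$ points of the cube contains a point singled out by at most $\log_2P$ coordinates: repeatedly choose a nonconstant coordinate and keep the smaller side. A product of that many affine factors vanishes on all the other points and not on this one. Removing the point and repeating gives a triangular interpolation system. Thus $k_\star\le\log_2P$.

Next we recall the argument of [24]. Let $p$ have degree at most $k$ and no zero on the cube, and let $Z$ be the set where its sign differs from parity. Suppose that $k+2r<N$ and $|Z|<\sum_{i\le r}\binom Ni$. Some nonzero multilinear $q$ of degree at most $r$ then vanishes on $Z$. So $\sigma pq^2$ is nonnegative and not identically zero, which contradicts the orthogonality of parity to polynomials of degree below $N$.

Taking $r=\lfloor(N-k-1)/2\rfloor$ gives $|Z|/2^N\ge\frac12-C(k+1)/\sqrt N$, a bound that is trivial for $k\ge N$. Averaging over the random polynomial of Theorem 3(a), with $k=k_\star$, proves (a).

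For (b), parity is a zigzag function of $\sum_i\xi_i$. It is computed by $N$ ReLU units with $\|V^1\|_F=N$ and output coefficients at most $2$ in absolute value. After normalization its margin is at least $\kappa_0=N^{-3/2}/2$, and further layers can pass it on unchanged. Corollary 4(b) applies. ∎
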